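\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Local characterizations of the normal and gamma families by two quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(P_t)$ be a natural exponential family on the real line, and fix $b_1<b_2$ and $\alpha_1,\alpha_2\in(0,1)$. We show that if uncountably many points $x$ are both an $\alpha_1$-quantile of $P_{x-b_1}$ and an $\alpha_2$-quantile of $P_{x-b_2}$, then $P_t=N(m+t,1)$ for some $m$. It is also enough that the two relations hold to infinite order at a single point, the two parameters being interior to the parameter space. No density is assumed. As a consequence, two quantile curves of the family $N(m+t,1)$, prescribed only for $t$ in a bounded interval, determine this family if and only if the interval is longer than the difference between the two quantiles. One curve on a bounded interval never does. We prove the same results for the gamma families, with ratios in place of differences. We also deduce that a prior for a normal mean is flat as soon as two of its posterior quantiles have exact frequentist coverage on a common uncountable set of means.

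\vspace{2mm}\noindent
\textsc{Keywords:} Natural exponential families, quantiles, normal and gamma laws, unique continuation, Volterra equations, probability matching priors.

\vspace{2mm}\noindent
\textsc{MSC2020 classification:} 62E10, 60E05, 45E10, 45D05.
\end{abstract}

\section{Introduction}

Let $P$ be a non-zero positive measure on $\mathbb R$, and put $M(t)=\int e^{tx}P(dx)$. Assume that the interior $\Theta(P)$ of $\{t:M(t)<\infty\}$ is not empty. The natural exponential family generated by $P$ is
\[
P_t(dx)=\frac{e^{tx}}{M(t)}P(dx),\qquad t\in\Theta(P).
\]
Any assertion about $P_t$ will include the assertion that $t\in\Theta(P)$. We write $F_t$ for the distribution function of $P_t$, and call $x$ an $\alpha$-quantile of $P_t$ if $F_t(x-)\le\alpha\le F_t(x)$.

For $P=N(m,1)$ the quantile curves are parallel lines: $t+b$ is the quantile of $P_t$ of level $\Phi(b-m)$, where $\Phi$ is the standard normal distribution function. For $P(dy)=y^{p-1}1_{(0,\infty)}(y)dy$ they are hyperbolas: $a/\lambda$ is the quantile of the gamma law $P_{-\lambda}$ of level $E_p(a)=\Gamma(p)^{-1}\int_0^a y^{p-1}e^{-y}dy$.

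Ferguson (1962) described the exponential families which are location or scale families, a hypothesis that bears on all the quantiles. Letac, Mattner and Piccioni (2018) showed that the median line alone characterizes the normal family. Piccioni, Ko{\l}odziejek and Letac (2020) extended this to a line of any level, and proved that one hyperbola characterizes a gamma family. The theorem for the median was obtained again in Bayesian language by Barnes \textit{et al.} (2023), and related characterizations through two-sided tests are studied by Bar-Lev and Hoessly (2026).

In these theorems the quantile is prescribed along the whole line or hyperbola. The mean behaves differently. It determines the family (Sampson (1975)) and it is analytic in $t$, so its values on any short interval suffice. Similarly, symmetry of $P_t$ on a set of parameters with an accumulation point forces normality (Barnes \textit{et al.} (2023), Theorem 3). A quantile curve, however, need not even be continuous. Can finitely many quantiles, known on a bounded range of parameters, identify the normal family, tails included?

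We shall see that one quantile cannot, and that two can. What matters is that the two curves pass through the same values $x$, necessarily for different values of $t$.

\vspace{4mm}\noindent\textbf{Theorem 1}. Let $b_1<b_2$ and $\alpha_1,\alpha_2\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(a)] Uncountably many real numbers $x$ are both an $\alpha_1$-quantile of $P_{x-b_1}$ and an $\alpha_2$-quantile of $P_{x-b_2}$.
\item[(b)] There is $x_0$ with $x_0-b_1,\,x_0-b_2\in\Theta(P)$ such that, for $i=1,2$ and every $j\ge1$,
\[
F_{x-b_i}(x)=\alpha_i+O\big((x-x_0)^j\big)\quad\text{as }x\downarrow x_0 .
\]
\item[(c)] $P$ is proportional to $N(m,1)$, for some $m$ such that $\Phi(b_i-m)=\alpha_i$ for $i=1,2$.
\end{itemize}

In the scale version it is not assumed that $P$ is carried by the positive half-line.

\vspace{4mm}\noindent\textbf{Theorem 2}. Let $0<a_1<a_2$ and $\alpha_1,\alpha_2\in(0,1)$. The following are equivalent.
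\begin{itemize}
\item[(a)] Uncountably many numbers $y>0$ are both an $\alpha_1$-quantile of $P_{-a_1/y}$ and an $\alpha_2$-quantile of $P_{-a_2/y}$.
\item[(b)] There is $y_0>0$ with $-a_1/y_0,\,-a_2/y_0\in\Theta(P)$ such that, for $i=1,2$ and every $j\ge1$,
\[
F_{-a_i/y}(y)=\alpha_i+O\big((y-y_0)^j\big)\quad\text{as }y\downarrow y_0 .
\]
\item[(c)] $P$ is proportional to $y^{p-1}1_{(0,\infty)}(y)dy$, for some $p>0$ such that $E_p(a_i)=\alpha_i$ for $i=1,2$.
\end{itemize}

Our third result shows that the common values are needed, that a convergent sequence of them does not suffice, and that no finite order suffices in (b). In particular Theorems 1 and 2 are not instances of the identity theorem for analytic functions.

\vspace{4mm}\noindent\textbf{Theorem 3}. Let $P^*=N(m,1)$, $n\ge1$, $b_1<\dots<b_n$ and $\alpha_i=\Phi(b_i-m)$. Suppose that either
\begin{itemize}
\item[(i)] $S_1,\dots,S_n$ are bounded intervals with pairwise disjoint interiors, or
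\item[(ii)] $n=2$ and $S_1=S_2=\{2^{-j}:j=0,1,2,\dots\}$.
\end{itemize}
Then there is a measure $P\ne P^*$, with a positive density and equal to $P^*$ outside a compact set, such that for each $i$ every $x\in S_i$ is an $\alpha_i$-quantile of $P_{x-b_i}$. For $n=2$ and any $j_0$, there is also such a perturbation $P\neq P^*$ which satisfies the estimates in (b) for $j\le j_0$.

The same holds in the scale case, for densities on $(0,\infty)$, with $P^*(dy)=y^{p-1}dy$, $a_i=e^{b_i}$ and $\alpha_i=E_p(a_i)$. The conclusion is then that $y$ is an $\alpha_i$-quantile of $P_{-a_i/y}$ whenever $\log y\in S_i$.

\vspace{4mm}
These perturbations have no analytic density, so they do not generate normal or gamma families. Together, the three theorems answer our question with an exact threshold.

\vspace{4mm}\noindent\textbf{Corollary 1}. 1) Let $m\in\mathbb R$, $b_1<\dots<b_n$ and $t_0<t_1$. The property
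\[
t+b_i\text{ is a }\Phi(b_i-m)\text{-quantile of }P_t\text{ for all }t\in[t_0,t_1]\text{ and all }i
\]
forces $P$ to be proportional to $N(m,1)$ if and only if $n\ge2$ and $t_1-t_0>\min_i(b_{i+1}-b_i)$.

\noindent 2) Let $p>0$, $0<a_1<\dots<a_n$ and $0<\lambda_0<\lambda_1$. The property
\[
a_i/\lambda\text{ is an }E_p(a_i)\text{-quantile of }P_{-\lambda}\text{ for all }\lambda\in[\lambda_0,\lambda_1]\text{ and all }i
\]
forces $P$ to be proportional to $y^{p-1}1_{(0,\infty)}(y)dy$ if and only if $n\ge2$ and $\lambda_1/\lambda_0>\min_i a_{i+1}/a_i$.

\vspace{4mm}
For instance, the first and third quartiles identify the family $N(t,1)$ exactly when they are known on an interval longer than $2\Phi^{-1}(3/4)\approx1.349$.

Condition (a) also has a statistical meaning. Under the flat prior, the posterior quantiles of a normal mean are exact confidence bounds. Agreement of this kind is classically studied at all levels and all parameter values (Lindley (1958), Welch and Peers (1963)). Much less already forces the flat prior.

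\vspace{4mm}\noindent\textbf{Corollary 2}. Let $Z\sim N(x,1)$, and give $x$ a possibly improper prior $\mu$ whose posterior is proper for every observation $z$. Let $q_\alpha(z)$ be the smallest $\alpha$-quantile of this posterior, and let $0<\alpha_1<\alpha_2<1$. If uncountably many $x$ satisfy
\[
{\Pr}_x\big(x\le q_{\alpha_i}(Z)\big)=\alpha_i\quad\text{for both }i=1,2,
\]
then $\mu$ is proportional to Lebesgue measure. On the other hand, for any single level and any bounded interval, some non-flat prior gives exact coverage at every $x$ in that interval.

\vspace{4mm}
We now describe the proof of Theorems 1 and 2. Near a given point each quantile relation is a Volterra equation with analytic data, and the two Volterra operators commute. Under (b) the two equations have a common analytic solution, which continues to the whole line. The main task is to show that this continuation is still the density of the unknown measure far from the point. We encode the difference between the two in a function supported by an interval of length $b_2-b_1$. Positivity of $P$ then gives the Laplace transform of this function more zeros than Jensen's formula allows.

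Counting zeros in this way is a classical method (Levinson (1940)), and the passage from local to global is similar in spirit to the anti-locality theorem of Segal and Goodman (1965). Once the relations are known on the whole line, we finish with the reduction to Deny's equation due to Letac \textit{et al.} (2018) and Piccioni \textit{et al.} (2020).

We shall quote the following two results. The first is the Pringsheim--Landau theorem (Widder (1941), Chapter II). The second is due to Deny (1960); see also Rao and Shanbhag (1994).

\vspace{4mm}\noindent\textbf{Proposition 1}
\begin{itemize}
\item[1)] Let $\rho$ be a positive measure carried by a half-line. If the interval of convergence of $s\mapsto\int e^{sx}\rho(dx)$ has a finite endpoint, then this function has no analytic continuation to a neighbourhood of that endpoint.
\item[2)] Let $H$ be locally integrable and almost everywhere positive on $\mathbb R$. If $f\ge0$ is continuous and $f(x)=\int H(v)f(x+v)dv$ for all $x$, then $f$ is a linear combination of at most two functions $e^{px}$, with $p$ real.
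\end{itemize}

\section{Proofs}

\noindent\textbf{A common setting}. We treat the two cases together. In the location case put
\[
g(x)=e^{-x^2/2},\qquad \mu(dx)=e^{x^2/2}P(dx),\qquad R(t)=0 .
\]
In the scale case let $\mu$ be the image under the logarithm of the restriction of $P$ to $(0,\infty)$, and put
\[
g(x)=\exp(-e^x),\qquad R(t)=\int_{(-\infty,0]}\exp(-e^{-t}y)P(dy).
\]
In both cases $g$ is entire, $g$ and $g'$ are bounded on $\mathbb R$, and $\ell=-g'/g$ is strictly increasing. For $s>0$ the function $e^{sx}g(x)$ is bounded and integrable. The function
\[
N(t)=R(t)+\int g(v-t)\mu(dv)
\]
equals $e^{-t^2/2}M(t)$ in the first case and $M(-e^{-t})$ in the second. Let $\Theta=(\theta_-,\theta_+)$ be the interior of the set where it is finite. Put $\gamma_i(x)=g(b_i-x)$, with $b_i=\log a_i$ in the scale case. For $x\in\Theta+b_i$ define
\[
u_i(x)=R(x-b_i)+\int_{(-\infty,x]}\gamma_i(x-v)\mu(dv)-\alpha_iN(x-b_i).
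\]
Then $u_i(x)/N(x-b_i)$ equals $F_{x-b_i}(x)-\alpha_i$ in the first case, and $F_{-a_i/y}(y)-\alpha_i$ with $y=e^x$ in the second. The function $u_i$ is locally bounded and right continuous, and it is continuous off the countably many atoms of $\mu$.

Condition (b) says that $u_1$ and $u_2$ vanish to infinite order on the right of some point. To deduce (c) it is enough to prove that
\begin{equation}\label{goal}
R=0\quad\text{and}\quad\mu(dx)\text{ is proportional to }e^{px}dx\text{ for some real }p .
\end{equation}
Indeed the values of the $\alpha_i$ then follow from (b), and in the scale case finiteness of $N$ gives $p>0$.

Translating $\mu$ and $R$ by the same amount corresponds to tilting and translating $P$ in the first case, and to dilating $P$ in the second. It translates the $u_i$ and preserves \eqref{goal}. So we may place the origin at any point of the interval $U=(\Theta+b_1)\cap(\Theta+b_2)$.

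Suppose then that $0\in U$. Write $\rho_-$ and $\rho_+$ for the restrictions of a measure or function $\rho$ to $(-\infty,0]$ and $(0,\infty)$. We have $N=A+B$, where
\[
A(t)=R(t)+\int g(v-t)\mu_-(dv),\qquad B(t)=\int g(v-t)\mu_+(dv).
\]
Up to the factor $e^{-t^2/2}$ or the substitution $t\mapsto-e^{-t}$, these are the Laplace transforms of the restrictions of $P$ to two complementary half-lines, which meet at $0$ in the first case and at $1$ in the second. Hence $A$ is analytic on $(\theta_-,\infty)$, with $A$ and $A'$ bounded near $+\infty$. Likewise $B$ is analytic on $(-\infty,\theta_+)$, with $B$ and $B'$ bounded near $-\infty$. If neither is zero, $A/B$ is strictly decreasing on $\Theta$.

Finally, introduce the Volterra operators
\[
V_if(x)=\int_0^x\gamma_i(x-v)f(v)dv,\qquad V_i\mu(x)=\int_{(0,x]}\gamma_i(x-v)\mu(dv),
\]
the first for $x$ of either sign and the second for $x\ge0$. They preserve analyticity on open intervals containing $0$. For $x\ge0$ in $\Theta+b_i$,
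\begin{equation}\label{uV}
u_i=V_i\mu-c_i,\quad\text{where }c_i(x)=\alpha_iB(x-b_i)-(1-\alpha_i)A(x-b_i).
\end{equation}
Convolution on $[0,\infty)$ is commutative, so $V_1V_2\mu=V_2V_1\mu$. Therefore
\begin{equation}\label{comm}
V_1u_2-V_2u_1=c\quad\text{on }U\cap[0,\infty),
\end{equation}
where $c=V_2c_1-V_1c_2$ is analytic on $U$.

\vspace{4mm}\noindent\textbf{Proof of Theorems 1 and 2}. It is clear that (c) implies (a).

\vspace{2mm}\noindent\textbf{(a) implies (b)}. The common zeros of $u_1$ and $u_2$ which are not atoms of $\mu$ form an uncountable Borel subset of $U$. This set therefore contains a non-empty compact set $S$ without isolated points. Place the origin at $\min S$, and let $z=\max S>0$. For $j\ge0$ and $0\le x\le z$ put
\[
W_j(x)=\int_0^x\big[\gamma_1^{(j)}(x-v)u_2(v)-\gamma_2^{(j)}(x-v)u_1(v)\big]dv-c^{(j)}(x).
\]
By \eqref{comm}, $W_0=0$. At a point $x\in S$ both $u_i$ are continuous and vanish, so $W_j$ is differentiable there, with $W_j'(x)=W_{j+1}(x)$. Since no point of $S$ is isolated, induction shows that every $W_j$ vanishes on $S$.

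Taking $x=0$ gives $c^{(j)}(0)=0$ for all $j$, so $c=0$. Now put $\eta_i=u_i1_{[0,z]}$ and take $x=z$. All derivatives at $z$ of the entire function $\gamma_1*\eta_2-\gamma_2*\eta_1$ vanish. This proves the first of the two identities
\[
\gamma_1*\eta_2=\gamma_2*\eta_1,\qquad(\gamma_1)_+*\eta_2=(\gamma_2)_+*\eta_1\qquad\text{on }\mathbb R .
\]
The second is trivial on $(-\infty,0)$, is \eqref{comm} on $[0,z]$, and coincides with the first on $(z,\infty)$.

Write $\widehat\rho(s)=\int e^{-sx}\rho(dx)$, here and below identifying a function with the measure of which it is the density. For $s>0$ the two identities give
\[
e^{-sb_1}\widehat\eta_2(s)=e^{-sb_2}\widehat\eta_1(s),
\]
\[
e^{-sb_1}\widehat\eta_2(s)\int_{-\infty}^{b_1}e^{sx}g(x)dx=e^{-sb_2}\widehat\eta_1(s)\int_{-\infty}^{b_2}e^{sx}g(x)dx .
\]
The two integrals are different, so $\widehat\eta_1(s)=\widehat\eta_2(s)=0$ for all $s>0$. Hence $u_1=u_2=0$ almost everywhere on $[0,z]$, and everywhere on $[0,z)$ by right continuity. In particular (b) holds.

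\vspace{2mm}\noindent\textbf{(b) implies (c)}. Place the origin so that $u_i(x)=O(x^j)$ as $x\downarrow0$, for all $j$. Then $c_i(0)=-u_i(0)=0$, that is $\alpha_i=A(-b_i)/N(-b_i)$. The monotonicity of $A/B$ gives $\alpha_1<\alpha_2$. Thus the numbers
\[
d=b_2-b_1,\qquad\beta_0=\alpha_1,\qquad\beta_1=\alpha_2-\alpha_1,\qquad\beta_2=1-\alpha_2
\]
are positive. The letter $C$ denotes constants which may change from line to line.

\vspace{2mm}\noindent\textit{Step 1. An analytic candidate for the density.} Since $c_i(0)=0$, the equation $V_if_i=c_i$ is equivalent to
\[
g(b_i)f_i(x)+\int_0^x\gamma_i'(x-v)f_i(v)dv=c_i'(x).
\]
This Volterra equation of the second kind has a unique continuous solution on $\Theta+b_i$. The solution is analytic, because the Neumann series converges uniformly on a thin complex rectangle around any compact subinterval containing $0$. The same differentiation shows that $V_i$ is injective.

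By \eqref{comm} the analytic function $c$ vanishes to infinite order at $0$, so $c=0$. On the right of $0$ this reads $V_1V_2(f_1-f_2)=0$. Hence $f_1=f_2$ there, and so on $U$. Thus $f_1$ and $f_2$ are restrictions of one analytic function $f$ on $(\theta_-+b_1,\theta_++b_2)$, and for $t\in\Theta$
\begin{equation}\label{main}
V_if(t+b_i)=\int_0^{t+b_i}g(v-t)f(v)dv=\alpha_iB(t)-(1-\alpha_i)A(t),\quad i=1,2 .
\end{equation}

Suppose that $\theta_+<\infty$. Both $V_1f(t+b_1)$ and $A(t)$ are analytic near $t=\theta_+$. So \eqref{main} with $i=1$ continues $B$ analytically across the endpoint of its interval of convergence, against Proposition 1. Hence $\theta_+=\infty$. In the same way, $i=2$ gives $\theta_-=-\infty$. Therefore $f$ is analytic on $\mathbb R$ and \eqref{main} holds for all real $t$.

\vspace{2mm}\noindent\textit{Step 2. Growth.} Eliminating $B$ from \eqref{main} gives
\[
\alpha_1V_2f(x)-\alpha_2V_1f(x-d)=\beta_1A(x-b_2).
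\]
Differentiate, and recall that $g'$ is bounded and that $A'$ is bounded near $+\infty$. We get
\[
|f(x)|\le C\Big(1+|f(x-d)|+\int_0^x|f(v)|dv\Big),\qquad x\ge d .
\]
Choose $\omega>0$ with $C(e^{-\omega d}+\omega^{-1})\le1/2$, and let $f^*(x)=\max_{0\le v\le x}e^{-\omega v}|f(v)|$. Then $f^*(x)\le\max\{f^*(d),\,C+f^*(x)/2\}$, so $f^*$ is bounded. Eliminating $A$ instead gives
\[
(1-\alpha_1)V_2f(x+d)-(1-\alpha_2)V_1f(x)=\beta_1B(x-b_1),
\]
to which the same argument applies for $x\le-d$. Hence $f(x)=O(e^{C|x|})$.

Subtracting the two equations \eqref{main}, we find
\begin{equation}\label{middle}
\beta_1N(t)=\int_{t+b_1}^{t+b_2}g(v-t)f(v)dv ,
\end{equation}
so $N(t)=O(e^{C|t|})$. Call a signed Radon measure $\rho$ \emph{moderate} if $|\rho|([t-1,t])=O(e^{C|t|})$ for some $C$. Since $\mu([t-1,t])\le CN(t)$, both $\mu$ and
\[
\nu(dx)=\mu(dx)-f(x)dx
\]
are moderate. In the scale case, any mass of $P$ on $(-\infty,0)$ would make $R(t)$ grow doubly exponentially as $t\to-\infty$. So $R$ is a constant $r$, equal to $P(\{0\})$ in the scale case and to $0$ in the location case. Our aim is now to prove that $\nu=0$.

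\vspace{2mm}\noindent\textit{Step 3. Reduction to a function with compact support.} Put $T_h\rho(t)=\int h(v-t)\rho(dv)$ and
\[
k_0=\frac{g1_{(-\infty,b_1]}}{\beta_0},\qquad k_1=\frac{g1_{(b_1,b_2]}}{\beta_1},\qquad k_2=\frac{g1_{(b_2,\infty)}}{\beta_2},\qquad k=k_1-k_2 .
\]
Equation \eqref{middle} reads
\begin{equation}\label{one}
T_{k_1}f=N=r+T_g\mu .
\end{equation}
For $i=2$, the left side of \eqref{main} is $T_gf_+-\beta_2T_{k_2}f$ and the right side is $T_g\mu_+-\beta_2N$. With \eqref{one} this gives
\begin{equation}\label{two}
\beta_2T_kf=T_g\nu_+ .
\end{equation}

By Fubini's theorem, $T_hT_{\tilde h}\rho=T_{h*\tilde h}\rho=T_{\tilde h}T_h\rho$, with absolutely convergent integrals, as soon as $T_{|h|}T_{|\tilde h|}|\rho|$ is finite. The kernels $k_1$ and $k$ are bounded and decay faster than any exponential at both ends. So $T_{k_1}$ and $T_{|k|}$ map moderate measures to functions of at most exponential growth. The functions $T_g\mu\le N$ and $T_g|\nu_+|$ also have at most exponential growth. We may therefore apply $\beta_2T_k$ to \eqref{one} and $T_{k_1}$ to \eqref{two}, and commute the operators. This yields
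\[
T_g\big(T_{k_1}\nu_+-\beta_2T_k\mu\big)=\beta_2\,r\int k(x)dx .
\]

In the location case the right side is zero, and the left side is a two-sided Laplace transform multiplied by $e^{-t^2/2}$. In the scale case, as functions of $e^{-t}$, the left side is the Laplace transform of a density on $(0,\infty)$ and the right side is that of a mass at $0$. In both cases uniqueness of Laplace transforms gives
\begin{equation}\label{three}
\beta_2T_k\mu=T_{k_1}\nu_+\quad\text{a.e.}
\end{equation}
Subtract \eqref{two} from \eqref{three}, and use $k_1-g-\beta_2k=\beta_0(k_1-k_0)$. We obtain
\begin{equation}\label{key}
\chi:=\beta_2T_k\nu_-=\beta_0T_{k_1-k_0}\nu_+\quad\text{a.e.}
\end{equation}

Since $k$ vanishes on $(-\infty,b_1]$, the first expression is zero for $t\ge-b_1$. Since $k_1-k_0$ vanishes on $(b_2,\infty)$, the second is zero for $t\le-b_2$. In between, $T_{k_0}\nu_+(t)=0$, while $\beta_1T_{k_1}\nu_+(t)=(V_2\mu-V_2f)(t+b_2)$. By \eqref{uV} we conclude that
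\begin{equation}\label{chi}
\chi(t)=\frac{\beta_0}{\beta_1}\,u_2(t+b_2)\,1_{(0,d)}(t+b_2)\quad\text{a.e.}
\end{equation}

\vspace{2mm}\noindent\textit{Step 4. Zeros of the transform of $k$.} Consider the entire functions $K(s)=\int e^{sx}k(x)dx$ and $K_1(s)=\int e^{sx}k_1(x)dx$. With $\kappa=(1-\alpha_1)/(1-\alpha_2)>1$,
\[
\beta_1K(s)=\int_{b_1}^\infty e^{sx}g(x)dx-\kappa\int_{b_2}^\infty e^{sx}g(x)dx .
\]
Define the real number $s^*$ by $\kappa e^{s^*d}g(b_2)=g(b_1)$. Two integrations by parts give, as $|s|\to\infty$ in any vertical strip,
\begin{align*}
\beta_1se^{-sb_1}K(s)/g(b_1)&=e^{(s-s^*)d}-1+O(1/|s|),\\
\beta_1se^{-sb_1}K_1(s)/g(b_1)&=\kappa^{-1}e^{(s-s^*)d}-1+O(1/|s|).
\end{align*}
By Rouch\'e's theorem, for all integers $j$ with $|j|$ large there are points
\begin{equation}\label{zeros}
s_j=s^*+\frac{2\pi\mathrm{i}j}{d}+o(1)\quad\text{with}\quad K(s_j)=0,\quad K_1(s_j)\ne0 .
\end{equation}

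Next we look at real $s$. The kernel $k$ is non-negative on the left of $b_2$ and negative on the right. So $e^{-sb_2}K(s)$ is strictly decreasing, and $K$ has at most one real zero. Let $w(x)=e^{s^*x}g(x)$. Since $\ell$ is strictly increasing, $w(x+d)/w(x)$ is strictly decreasing, and it equals $1/\kappa$ at $x=b_1$. Thus
\[
\beta_1K(s^*)=\int_{b_1}^\infty\big(w(x)-\kappa w(x+d)\big)dx>0 .
\]
We can therefore fix $\sigma>s^*$ such that $K>0$ on $(-\infty,\sigma]$.

\vspace{2mm}\noindent\textit{Step 5. Use of positivity.} We show that $\widehat\chi(s_j)=0$ for large $|j|$. If $\rho$ is moderate and $\mathrm{Re}\,s$ is sufficiently negative, the transforms of $T_k\rho_-$ and $T_{k_1}\rho_-$ are $K\widehat\rho_-$ and $K_1\widehat\rho_-$. For such $s$, \eqref{key} gives
\begin{equation}\label{transform}
K_1\widehat\chi=\beta_2K\cdot\big(K_1\widehat\mu_--K_1\widehat f_-\big).
\end{equation}
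We shall continue both terms in the bracket to the connected domain $\Omega=\{\mathrm{Re}\,s<\sigma\}\setminus\{0\}$.

For all large real $s$ we have $T_g\mu_+(t)\le C_se^{st}\widehat\mu_+(s)<\infty$. So $T_g\mu_+$, and with it $T_k\mu_+$, decays faster than any exponential as $t\to-\infty$. The right side of \eqref{three} vanishes for $t\le-b_2$, hence $T_k\mu_-=-T_k\mu_+$ almost everywhere there. Also $T_k\mu_-$ is locally bounded and vanishes for $t\ge-b_1$. Thus $K\widehat\mu_-$ extends to an entire function. Since $\mu_-$ is positive and $K$ has no zero in $(-\infty,\sigma]$, Proposition 1 shows that $\widehat\mu_-(\sigma)<\infty$. In particular $\widehat\mu_-$ is holomorphic on $\Omega$.

It follows that $T_g\mu(t)=O(e^{\sigma t})$ as $t\to-\infty$. Indeed, $T_g\mu_-(t)\le Ce^{\sigma t}\widehat\mu_-(\sigma)$ whenever $e^{\sigma x}g(x)$ is bounded. The only other possibility is the scale case with $\sigma<0$, and there $T_g\mu$ is increasing, hence bounded near $-\infty$.

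Now $T_{k_1}f_-$ is locally bounded and vanishes for $t\ge-b_1$. By \eqref{one} it equals $r+O(e^{\sigma t})$ for $t\le-b_2$. So its transform $K_1\widehat f_-$ extends holomorphically to $\Omega$, the constant $r$ contributing only the term $-re^{sb_2}/s$.

By \eqref{chi}, $\widehat\chi$ is entire. Therefore \eqref{transform} holds on $\Omega$, which contains $s_j$ for large $|j|$. By \eqref{zeros}, $\widehat\chi(s_j)=0$ for these $j$.

\vspace{2mm}\noindent\textit{Step 6. Counting the zeros.} By \eqref{chi} and Step 5, the entire function
\[
G(s)=\int_0^de^{-sx}u_2(x)dx
\]
has at least $d\varrho/\pi-C_0$ zeros in the disc $|s|\le\varrho$, where $C_0$ does not depend on $\varrho$. Suppose that $G$ is not identically zero. Then Jensen's formula gives, as $\varrho\to\infty$,
\[
\frac1{2\pi}\int_0^{2\pi}\log|G(\varrho e^{\mathrm{i}\phi})|\,d\phi\ \ge\ \frac{d\varrho}{\pi}-C_0\log\varrho-O(1).
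\]
For $\mathrm{Re}\,s\le0$ we have $|G(s)|\le Ce^{d|\mathrm{Re}\,s|}$. Since $u_2$ vanishes to infinite order at $0$, for $\mathrm{Re}\,s>0$ we have $|G(s)|\le C_n(\mathrm{Re}\,s)^{-n}$ for every $n\ge1$. As $\log|\cos\phi|$ is integrable, the same mean is at most
\[
\frac{d\varrho}{\pi}-\frac n2\log\varrho+O(1).
\]
For $n>2C_0$ this is a contradiction. Hence $G=0$, and $\chi=0$ almost everywhere.

Return to \eqref{key}. For very negative real $s$ we get $K(s)\widehat\nu_-(s)=0$, so $\nu_-=0$. For large real $s$ we get $\widehat\nu_+(s)\int e^{sx}(k_1-k_0)(x)dx=0$. This integral is positive for large $s$, so $\nu_+=0$. Thus $\mu(dx)=f(x)dx$ on the whole line, and $f\ge0$.

\vspace{2mm}\noindent\textit{Step 7. Conclusion.} Equation \eqref{main} now says that $u_1=u_2=0$ on $\mathbb R$. In the scale case this gives $r\le\alpha_1N(t)$, while $N(t)\to r$ as $t\to-\infty$. So $r=0$ in both cases.

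We have reached the situation of Piccioni \textit{et al.} (2020), and we follow their argument. The identity $u_1'-\ell(b_1)u_1=0$ is the equation $f(x)=\int H(v)f(x+v)dv$, with
\[
H(v)=\big(\alpha_1-1_{\{v\le0\}}\big)\big(\ell(b_1+v)-\ell(b_1)\big)\frac{g(b_1+v)}{g(b_1)} .
\]
This kernel is positive for $v\ne0$. By Proposition 1, $f$ is a combination of at most two real exponentials. By \eqref{two} we have $T_kf=0$, so every exponent which occurs is a real zero of $K$. By Step 4 there is at most one such zero. This proves \eqref{goal}. $\square$

\vspace{4mm}\noindent\textbf{Proof of Theorem 3}. Let $\mu^*$ correspond to $P^*$. Choose a compact interval $I$ whose interior contains $[0,1]$ and the closures of the $S_i$. We look for $\mu=\mu^*+h\,dx$ with $h\in X=L^\infty(I)$, extended by zero outside $I$. Since the functions $u_i$ of $\mu^*$ vanish, those of $\mu$ are
\[
u_i(x)=\int\big(1_{\{v\le x\}}-\alpha_i\big)\gamma_i(x-v)h(v)dv .
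\]
The required conditions are linear in $h$, and a small multiple of $h$ keeps the density positive. So it suffices to find one non-zero solution.

We use a standard consequence of the Fredholm alternative. Let $L:X\to Y$ be a bounded operator into a Banach space, with a bounded right inverse $Q$ and an infinite-dimensional kernel. If $D:X\to Y$ is compact, then $\ker(L+D)$ is infinite-dimensional. Indeed, the range of $\mathrm{id}+DQ$ has finite codimension. So for $h_0$ in an infinite-dimensional subspace of $\ker L$ we can solve $(\mathrm{id}+DQ)\xi=-Dh_0$. Then $h=h_0+Q\xi$ lies in $\ker(L+D)$, and $h_0=h-QLh$.

\vspace{2mm}\noindent\textit{Case (i).} The function $u_i$ is locally Lipschitz, and almost everywhere
\[
u_i'(x)=g(b_i)h(x)+\int\big(1_{\{v\le x\}}-\alpha_i\big)\gamma_i'(x-v)h(v)dv .
\]
Restricted to the sets $S_i$, the two terms on the right define operators $L$ and $D$ from $X$ into $\prod_iL^\infty(S_i)$. The intervals have disjoint interiors and leave a gap in $I$, so $L$ has a bounded right inverse and an infinite-dimensional kernel. The second term is bounded and Lipschitz on $I$, with constants $O(\|h\|)$, so $D$ is compact by the Arzel\`a--Ascoli theorem. Hence each $u_i$ is constant on $S_i$ for $h$ in an infinite-dimensional space. Imposing $n$ more linear conditions makes these constants zero.

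\vspace{2mm}\noindent\textit{Case (ii).} For $x\ge0$ we have $u_i=V_ih-\zeta_i$, where
\[
\zeta_i(x)=\int\big(\alpha_i-1_{\{v\le0\}}\big)\gamma_i(x-v)h(v)dv
\]
is entire. Let $\tau_i$ be its Taylor polynomial of degree two at $0$, and put $\psi(x)=\int_0^x(x-v)h(v)dv$. Since $\gamma_i(x)=g(b_i)(1+\ell(b_i)x+O(x^2))$,
\[
\frac{u_i(x)+\tau_i(x)}{g(b_i)}=\psi'(x)+\ell(b_i)\psi(x)+O(x^3\|h\|),\qquad0\le x\le1 .
\]
As $\ell(b_1)\ne\ell(b_2)$, a fixed invertible matrix turns this pair of functions into $(\psi'+e_1,\psi+e_2)$, where $e_1,e_2$ are linear in $h$ and are $O(x^3\|h\|)$. Define operators from $X$ into the space of bounded sequences in $\mathbb R^2$ by
\[
Lh=\big(2^j\psi'(2^{-j}),\,4^j\psi(2^{-j})\big)_{j\ge0},\qquad Dh=\big(2^je_1(2^{-j}),\,4^je_2(2^{-j})\big)_{j\ge0}.
\]

The $j$-th term of $Dh$ is $O(2^{-j}\|h\|)$, so $D$ is compact. The kernel of $L$ contains every $h$ vanishing on $[0,1]$. To get a right inverse, interpolate the prescribed values of $\psi$ and $\psi'$ by a cubic polynomial on each interval $[2^{-j-1},2^{-j}]$. By scaling, $\psi''$ is bounded by a constant times the norm of the given sequence, and $\psi(0+)=\psi'(0+)=0$. So $h=\psi''1_{(0,1)}$ defines a bounded right inverse. It remains to choose $h\ne0$ in $\ker(L+D)$ satisfying the six linear conditions $\tau_1=\tau_2=0$.

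\vspace{2mm}\noindent\textit{Finite order.} If $h$ vanishes on $[0,1]$, then $u_i=-\zeta_i$ on $[0,1]$. Asking that $\zeta_1$ and $\zeta_2$ be $O(x^{j_0})$ at $0$ imposes only finitely many linear conditions on such $h$. $\square$

\vspace{4mm}\noindent\textbf{Proof of Corollary 1}. Take $S_i=[t_0+b_i,t_1+b_i]$ in 1), and $S_i=[\log(a_i/\lambda_1),\log(a_i/\lambda_0)]$ in 2). The stated condition holds exactly when two of these intervals have a common interior point. If they do, Theorem 1 or Theorem 2 applies to these two indices. It returns the given $m$ or $p$, since $\Phi(b_i-m)$ and $E_p(a_i)$ are strictly decreasing in $m$ and in $p$. If they do not, case (i) of Theorem 3 provides another solution. $\square$

\vspace{4mm}\noindent\textbf{Proof of Corollary 2}. With $P(dx)=e^{-x^2/2}\mu(dx)$, the posterior given $z$ is $P_z$. Let $x$ not be an atom of $\mu$. Then $F_z(x)<\alpha$ implies $x<q_\alpha(z)$, and $F_z(x)>\alpha$ implies $x>q_\alpha(z)$. If $\mu$ charges only one side of $x$, the coverage at $x$ is $0$ or $1$. Otherwise $z\mapsto F_z(x)$ is continuous and strictly decreasing from $1$ to $0$, and the coverage is $\Phi(x-z_0)$, where $F_{z_0}(x)=\alpha$.

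So the coverage at $x$ equals $\alpha$ if and only if $F_{x-b}(x)=\alpha$, with $b=\Phi^{-1}(\alpha)$. Since $\mu$ has only countably many atoms, the first assertion follows from Theorem 1, which gives $m=0$. The second is case (i) of Theorem 3 with $n=1$ and $m=0$. $\square$

\section{References}

\noindent\textsc{Bar-Lev, S.K., Hoessly, L.} (2026), Exact two-sided $p$-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability, arXiv:2608.28221.

\vspace{3mm}\noindent\textsc{Barnes, L.P., Dytso, A., Liu, J., Poor, H.V.} (2023), $L^1$ estimation: on the optimality of linear estimators, arXiv:2309.09129.

\vspace{3mm}\noindent\textsc{Deny, J.} (1960), Sur l'\'equation de convolution $\mu=\mu*\sigma$, \textit{S\'eminaire Brelot-Choquet-Deny (Th\'eorie du Potentiel)} \textbf{4}, Expos\'e 5.

\vspace{3mm}\noindent\textsc{Ferguson, T.S.} (1962), Location and scale parameters in exponential families of distributions, \textit{Ann. Math. Statist.} \textbf{33}, pp. 986--1001.

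\vspace{3mm}\noindent\textsc{Letac, G., Mattner, L., Piccioni, M.} (2018), The median of an exponential family and the normal law, \textit{Statist. Probab. Lett.} \textbf{133}, pp. 38--41.

\vspace{3mm}\noindent\textsc{Levinson, N.} (1940), \textit{Gap and Density Theorems}, American Mathematical Society, New York.

\vspace{3mm}\noindent\textsc{Lindley, D.V.} (1958), Fiducial distributions and Bayes' theorem, \textit{J. Roy. Statist. Soc. B} \textbf{20}, pp. 102--107.

\vspace{3mm}\noindent\textsc{Piccioni, M., Ko{\l}odziejek, B., Letac, G.} (2020), Location and scale behaviour of the quantiles of a natural exponential family, \textit{ESAIM Probab. Stat.} \textbf{24}, pp. 244--251.

\vspace{3mm}\noindent\textsc{Rao, C.R., Shanbhag, D.N.} (1994), \textit{Choquet--Deny Type Functional Equations with Applications to Stochastic Models}, Wiley, Chichester.

\vspace{3mm}\noindent\textsc{Sampson, A.R.} (1975), Characterizing exponential family distributions by moment generating functions, \textit{Ann. Statist.} \textbf{3}, pp. 747--753.

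\vspace{3mm}\noindent\textsc{Segal, I.E., Goodman, R.W.} (1965), Anti-locality of certain Lorentz-invariant operators, \textit{J. Math. Mech.} \textbf{14}, pp. 629--638.

\vspace{3mm}\noindent\textsc{Welch, B.L., Peers, H.W.} (1963), On formulae for confidence points based on integrals of weighted likelihoods, \textit{J. Roy. Statist. Soc. B} \textbf{25}, pp. 318--329.

\vspace{3mm}\noindent\textsc{Widder, D.V.} (1941), \textit{The Laplace Transform}, Princeton University Press, Princeton.

\end{document}
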